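# Fitting a Graph to Few Features: A Johnson–Lindenstrauss Lemma for All Graphs at Once

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning on Graphs, Graph Construction, Dimension Reduction, Sample Complexity

## Abstract

A graph with Laplacian $L$ fits a data matrix $X$ when the rows of $LX$ are short. We prove that a random projection of $n$ vectors to $O(\epsilon^{-2}\log n)$ dimensions preserves the sum of the lengths of these rows to within a factor $1\pm\epsilon$, simultaneously for all undirected graphs with nonnegative weights. The Johnson–Lindenstrauss lemma is the case of graphs with one edge. We also prove that if the features are independent samples from any Gaussian or log-concave distribution, then $O(\epsilon^{-2}\log n)$ of them suffice to find a graph whose mean absolute residual on a new feature is within $1+\epsilon$ of the least possible among graphs with weighted degrees at least one. No sparsity or conditioning is assumed. Both bounds are optimal for small $\epsilon\ge n^{-0.49}$. If arbitrary directed graphs are allowed, or if the residuals are squared, $\Omega(n)$ features can be necessary.

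## 1. Introduction

Suppose that we fit a graph to $n$ vectors and then use it to predict a quantity that was not among their coordinates. This paper concerns the question,

"How many features does it take to find the right graph?"

Daitch, Kelner and Spielman (2009) proposed choosing the graph that brings each vector closest to the weighted average of its neighbors, and found that such graphs predict labels well. It is not clear why they should. Given $k$ features, their program chooses $\binom n2$ weights, and their bound on the number that it needs to keep is $(k+1)n$. This exceeds the number of entries in the data, so counting parameters cannot rule out overfitting for any $k<n/2$. We show that, apart from a few exceptional vertices, overfitting stops once $k$ is of order $\log n$.

A graph on $n\ge2$ vertices is given by weights $w_{ij}\ge0$ with $w_{ii}=0$. Vertex $i$ has degree $d_i=\sum_jw_{ij}$, and the Laplacian has entries $L_{ii}=d_i$ and $L_{ij}=-w_{ij}$. We call the graph *balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Every undirected graph is balanced. If $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$, the *residual* at vertex $i$ is

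$$(LX)_i=d_ix_i-\sum_jw_{ij}x_j .$$

The *hard graph* of Daitch et al. is an undirected graph that minimizes $\|LX\|_F^2$, the sum of the squared lengths of the residuals, subject to $d_i\ge1$. We mostly use the sum of the lengths themselves,

$$\|LX\|_{2,1}=\sum_i\|(LX)_i\| .$$

Our main theorem says that if $\Pi$ is a random projection to $k=O(\epsilon^{-2}\log n)$ dimensions, then with high probability

$$(1-\epsilon)\|LX\|_{2,1}\le\|LX\Pi^T\|_{2,1}\le(1+\epsilon)\|LX\|_{2,1}\quad\text{for every balanced }L. \tag{1}$$

The graph may be dense, its weights may vary over any range, and it may be chosen after $\Pi$ is seen. For graphs with one edge, (1) is the lemma of Johnson and Lindenstrauss (1984). Thus passing from edges to all graphs costs only a constant factor in the dimension.

The difficulty in (1) is cancellation. Objectives built from $\sum w_{ij}\|x_i-x_j\|^2$, *e.g.* (Dong et al., 2016; Kalofolias, 2016), have none, and the usual lemma preserves them term by term. The same holds for the $k$-means objective, which arises from disjoint cliques and for which sharper bounds are known (Makarychev et al., 2019). But a well-fitted graph is one whose edge vectors nearly cancel at each vertex. Subspace embeddings (Sarlós, 2006) respect all cancellations, but need dimension at least that of the affine span of the data, which may be $n-1$. Bounds for convex hulls (Narayanan & Nelson, 2019) work in logarithmic dimension, but give additive error $\epsilon\sum w_{ij}\|x_i-x_j\|$. For a path through equally spaced points on a line, this sum is already $n-1$ times $\|LX\|_{2,1}$. We know of no earlier relative bound for all graphs in dimension $o(n)$.

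The closest statistical work concerns Gaussian models with nonnegative partial correlations. Soloff et al. (2020) showed that the sign constraints alone make the maximum likelihood estimator converge at rate $\sqrt{\log n/k}$ in symmetrized Stein loss. Kelner et al. (2020) learn sparse models of this kind without a bound on the condition number. Our learning theorem concerns prediction from neighbors. It does not assume that a graph generated the data, that the best graph is sparse, or that the data are Gaussian.

In Section 2, we use a partition of Gaussian space to put a price on every possible edge. In Section 3, we use these prices to prove (1), and to show that random projection nearly preserves the class of Lipschitz convex functions on the data. In Section 4, we prove a generalization bound for all graphs under every distribution of finite variance. We also show that, for Gaussian features, the hard graph itself generalizes outside a small set of vertices. In Section 5, we show that our sample size is optimal, and that it must grow linearly in $n$ if we either drop balance or square the residuals and count all vertices.

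Throughout, $C$ and $c$ denote positive absolute constants, $0<\epsilon\le1$, and $0<\eta\le1/2$.

## 2. Pricing the edges

The *Gaussian width* of a bounded set $T\subset\mathbb R^d$ is $\omega(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. Random projections act well on sets of small width. The residuals available at one vertex may fill all of $\mathbb R^d$, so their directions need not have small width. We will charge each vertex for its edges, so that the residuals it can buy cheaply have small width, while no balanced graph has a large total bill.

It is convenient to write

$$r_i(w)=\sum_jw_{ij}(x_j-x_i)=-(LX)_i .$$

**Lemma 2.1.** *For all $x_1,\dots,x_n\in\mathbb R^d$, there are numbers $\psi_i$ and vectors $c_i$ with $\|c_i\|\le1$ such that the prices*

$$s_{ij}=\psi_j-\psi_i-\langle c_i,x_j-x_i\rangle$$

*are nonnegative, and the bills $\rho_i(w)=\sum_jw_{ij}s_{ij}$ satisfy the following.*

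*(a) For every balanced graph, $\sum_i\rho_i(w)\le\|LX\|_{2,1}$.*

*(b) For every $i$, the set*

$$T_i=\{r_i(w):\ w\ge0,\ \|r_i(w)\|+\rho_i(w)\le1\}$$

*has Gaussian width at most $2\sqrt{2\ln n}$. Here $w$ need not be balanced.*

*Proof.* Let $\lambda=\sqrt{2\ln n}$. For $\Psi\in\mathbb R^n$, consider the cells

$$V_i=\{g:\ \langle g,x_j-x_i\rangle\le\Psi_j-\Psi_i\ \text{ for all }j\}.$$

Thus $g\in V_i$ when $i$ maximizes $\langle g,x_i\rangle-\Psi_i$. We first choose $\Psi$ so that every cell has Gaussian measure at least $1/n$. If the points are distinct, minimize

$$\Phi(\Psi)=\mathbb E\max_i\big(\langle g,x_i\rangle-\Psi_i\big)+\frac1n\sum_i\Psi_i .$$

This function is continuous, is unchanged by adding a constant to $\Psi$, and is at least $\frac1n\sum_i\Psi_i-\min_i\Psi_i$. So it has a minimizer. Ties in the maximum have probability zero, so $\partial\Phi/\partial\Psi_i=1/n-\Pr[g\in V_i]$. At the minimizer, every cell therefore has measure $1/n$. If some points coincide, do this for the distinct points and give all copies of a point the same value of $\Psi$.

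Let $m_i=\mathbb E[g\mid g\in V_i]$. By Jensen's inequality,

$$e^{\|m_i\|^2}\le\mathbb E\big[e^{\langle m_i,g\rangle}\mid g\in V_i\big]\le n\,e^{\|m_i\|^2/2},$$

so $\|m_i\|\le\lambda$. Set $c_i=m_i/\lambda$ and $\psi_i=\Psi_i/\lambda$. As $V_i$ is closed and convex, it contains $m_i$. This says exactly that $s_{ij}\ge0$ for all $j$. By the definition of the prices,

$$\sum_jw_{ij}(\psi_j-\psi_i)=\rho_i(w)+\langle c_i,r_i(w)\rangle . \tag{2}$$

To prove (a), sum (2) over $i$. For a balanced graph the left side sums to zero, so

$$\sum_i\rho_i(w)=-\sum_i\langle c_i,r_i(w)\rangle\le\|LX\|_{2,1}.$$

To prove (b), let $v=r_i(w)$ with $\|v\|+\rho_i(w)\le1$. For every $g'\in V_i$, the definition of the cell and (2) give

$$\langle g',v\rangle\le\lambda\sum_jw_{ij}(\psi_j-\psi_i)\le\lambda\big(\rho_i(w)+\|v\|\big)\le\lambda .$$

As $\|v\|\le1$, it follows that $\langle g,v\rangle\le\lambda+\operatorname{dist}(g,V_i)$ for every $g$. Let $\Delta=\mathbb E\operatorname{dist}(g,V_i)$. The distance to $V_i$ is 1-Lipschitz, so the Gaussian concentration inequality gives

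$$1/n\le\Pr[\operatorname{dist}(g,V_i)=0]\le e^{-\Delta^2/2}.$$

Hence $\Delta\le\lambda$ and $\omega(T_i)\le2\lambda$. $\square$

The existence of such cells with prescribed measures is classical (Aurenhammer et al., 1998). Summing (2) is a discrete form of the integration by parts in transport proofs of Sobolev inequalities (Cordero-Erausquin et al., 2004). Bounding a width by the distance from $g$ to a polar set is standard in compressed sensing (Chandrasekaran et al., 2012). For our purposes, the essential point is that the prices depend only on the vectors, so that one set of prices serves every graph.

## 3. Projecting the vectors

A *random projection* is a matrix $\Pi=A/\sqrt k$, where $A$ is $k$-by-$d$ with independent standard Gaussian entries, or independent uniform $\pm1$ entries. We use the matrix deviation inequality of Liaw et al. (2017), which extends work of Gordon (1988). For every subset $T$ of the unit ball and every $u\ge0$, with probability at least $1-2e^{-u^2}$,

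$$\sup_{v\in T}\big|\|\Pi v\|-\|v\|\big|\le C\,\frac{\omega(T)+u}{\sqrt k}. \tag{3}$$

### 3.1. Residuals

The following theorem is (1) when $Y=0$. Allowing a nonzero $Y$ lets us fit $LX$ to a prescribed target.

**Theorem 3.1.** *Let $X,Y\in\mathbb R^{n\times d}$, and let $\Pi$ be a random projection to $k\ge C\epsilon^{-2}\ln(n/\eta)$ dimensions. With probability at least $1-\eta$, every balanced graph satisfies*

$$\Big|\ \|(LX-Y)\Pi^T\|_{2,1}-\|LX-Y\|_{2,1}\Big|\le\epsilon\big(\|LX\|_{2,1}+\|Y\|_{2,1}\big).$$

We deduce this from a bound at each vertex. Theorem 3.1 follows from it by taking $\beta=\epsilon/2$, summing over $i$, and applying Lemma 2.1(a).

**Theorem 3.2.** *Let $y_i$ be the rows of $Y$, let $\beta>0$, and let $k\ge C\beta^{-2}\ln(n/\eta)$. With probability at least $1-\eta$, for all $i$ and all $w\ge0$,*

$$\big|\|\Pi(r_i(w)+y_i)\|-\|r_i(w)+y_i\|\big|\le\beta\big(\|r_i(w)\|+\rho_i(w)+\|y_i\|\big). \tag{4}$$

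*Proof.* Let

$$T_i'=\{r_i(w)+ty_i:\ w\ge0,\ t\ge0,\ \|r_i(w)\|+\rho_i(w)+t\|y_i\|\le1\}.$$

This set lies in the unit ball. It also lies in the sum of $T_i$ and a segment of length at most one, so $\omega(T_i')\le2\sqrt{2\ln n}+1$. Apply (3) to each $T_i'$ with $u^2=\ln(2n/\eta)$. With probability at least $1-\eta$, the projection changes the length of every vector in every $T_i'$ by at most $\beta$.

Given $i$ and $w$, let $N=\|r_i(w)\|+\rho_i(w)+\|y_i\|$. If $N=0$, both sides of (4) vanish. Otherwise $(r_i(w)+y_i)/N\in T_i'$, because $r_i$ and $\rho_i$ are linear in $w$. Multiplying by $N$ gives (4). $\square$

Larsen and Nelson (2017) showed that, for small $\epsilon\ge n^{-0.49}$, some sets of $n$ vectors need $\Omega(\epsilon^{-2}\log n)$ dimensions under any map that preserves their distances to within $1\pm\epsilon$. So the dimension in (1) is optimal in this range, even for graphs with one edge.

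Inequality (1) also holds simultaneously for all symmetric matrices $M$ with $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$. To see this, apply it to the $2n$ vectors $\pm x_i$ and use the doubling construction of Gremban (1996). A negative entry $M_{ij}$ gives edges of weight $|M_{ij}|$ from $x_i$ to $x_j$ and from $-x_i$ to $-x_j$. A positive entry gives such edges from $x_i$ to $-x_j$ and from $-x_i$ to $x_j$. Half of the excess on the diagonal goes on the edge from $x_i$ to $-x_i$. The residual at $\pm x_i$ is then $\pm(MX)_i$.

### 3.2. Convex functions

The usual Johnson–Lindenstrauss lemma says that Lipschitz functions of the data are Lipschitz functions of the projected data. Convexity cannot be preserved in quite the same way, as a projection may move a point into the convex hull of the others. We now show that one small correction repairs all convex functions at once.

**Theorem 3.3.** *Let $\Pi$ be a random projection to $k\ge C\epsilon^{-2}\ln(n/\eta)$ dimensions. With probability at least $1-\eta$, there are convex $\epsilon$-Lipschitz functions $h$ on $\mathbb R^k$ and $h'$ on $\mathbb R^d$ with the following properties.*

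*(a) For every convex 1-Lipschitz $\phi$ on $\mathbb R^d$, there is a convex $(1+\epsilon)$-Lipschitz $F$ on $\mathbb R^k$ such that $\phi(x_i)=F(\Pi x_i)-h(\Pi x_i)$ for all $i$.*

*(b) For every convex 1-Lipschitz $\phi$ on $\mathbb R^k$, there is a convex $(1+\epsilon)$-Lipschitz $F$ on $\mathbb R^d$ such that $\phi(\Pi x_i)=F(x_i)-h'(x_i)$ for all $i$.*

*Proof.* Values $F_i$ at points $p_i$ extend to a convex $R$-Lipschitz function if and only if

$$\sum_jw_{ij}(F_j-F_i)\ge-R\,\Big\|\sum_jw_{ij}(p_j-p_i)\Big\|\quad\text{for all }i\text{ and all }w\ge0 . \tag{5}$$

Necessity follows by taking a subgradient at $p_i$. For sufficiency, apply the minimax theorem to the simplex of weights and the ball of radius $R$. It gives vectors $v_i$ with $\|v_i\|\le R$ and $F_j\ge F_i+\langle v_i,p_j-p_i\rangle$ for all $j$. The function $\max_i(F_i+\langle v_i,\,\cdot-p_i\rangle)$ is the extension.

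Assume (4) with $Y=0$ and $\beta=\epsilon/4$, and abbreviate $r=r_i(w)$ and $\rho=\rho_i(w)$. Let $\phi$ be convex and $a$-Lipschitz on $\mathbb R^d$, where $a\in\{0,1\}$, and set $F_i=\phi(x_i)+2\beta\psi_i$. By (4), we have $(1-\beta)\|r\|\le\|\Pi r\|+\beta\rho$. Combining this with (2) and with (5) for $\phi$,

$$\sum_jw_{ij}(F_j-F_i)\ \ge\ 2\beta\rho-(a+2\beta)\|r\|\ \ge\ -\frac{a+2\beta}{1-\beta}\|\Pi r\|\ \ge\ -(a+\epsilon)\|\Pi r\| .$$

The middle step uses $(a+2\beta)/(1-\beta)\le2$. So these values extend from the points $\Pi x_i$ to a convex $(a+\epsilon)$-Lipschitz function. The choice $\phi=0$, $a=0$ defines $h$, and $a=1$ then gives (a).

For (b), set $F_i=\phi(\Pi x_i)+2\beta\psi_i$. The other direction of (4) gives

$$\sum_jw_{ij}(F_j-F_i)\ge2\beta\rho-2\beta\|r\|-a\|\Pi r\|\ge-(a+3\beta)\|r\| ,$$

and we conclude in the same way. $\square$

For example, define the distance between two probability measures to be the largest difference between their means on a convex 1-Lipschitz function. By Theorem 3.3, projection preserves this distance to within a factor $1+2\epsilon$, for all pairs of measures supported on the data.

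## 4. Learning the graphs

We now regard the columns of the data matrix as independent samples $z^{(1)},\dots,z^{(k)}$ of a random vector $z\in\mathbb R^n$. We call each of them a *feature*. The quantity that we hope to predict is one more sample. For instance, features and labels might be draws from one Gaussian process, evaluated at $n$ hidden points.

The *risk* of a graph is

$$\ell(L)=\mathbb E\|Lz\|_1=\sum_id_i\ \mathbb E\Big|z_i-\sum_j\frac{w_{ij}}{d_i}z_j\Big| ,$$

where vertices of degree zero contribute nothing. This is the leave-one-out error of the algorithm of Zhu et al. (2003), weighted by degree. We also let

$$q(L)=\sum_i\big(\mathbb E(Lz)_i^2\big)^{1/2}.$$

We write $\hat\ell$ and $\hat q$ for the same quantities with expectations replaced by averages over the $k$ features.

### 4.1. General distributions

**Theorem 4.1.** *Let $z$ have any distribution with finite second moments, and let $\gamma=C\sqrt{\ln(n/\eta)/k}$. With probability at least $1-\eta$, every balanced graph satisfies*

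$$|\hat\ell(L)-\ell(L)|\le\gamma\big(q(L)+\hat q(L)\big).$$

*Proof.* We use the following consequence of the contraction and concentration inequalities for random signs (Ledoux & Talagrand, 1991, Chapter 4). If $T$ is a subset of the unit ball of $\mathbb R^k$ that contains $0$, and the $\sigma_a$ are independent uniform signs, then with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in T}\Big|\sum_a\sigma_a|v_a|\Big|\le C_1\big(\omega(T)+u\big), \tag{6}$$

where $C_1$ is an absolute constant.

We begin with the usual double sampling argument. Suppose that the conclusion fails for some $L$, and fix this $L$. Draw $k$ more features, and let $\hat\ell'$ and $\hat q'$ be their averages. Treating each vertex separately shows that $\mathbb E|\hat\ell'-\ell|\le q/\sqrt k$ and $\mathbb E\hat q'\le q$. So, with probability at least $1/2$, both $|\hat\ell'-\ell|\le4q/\sqrt k$ and $\hat q'\le4q$. We may assume $\gamma\ge8/\sqrt k$, and then

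$$|\hat\ell-\hat\ell'|>\gamma\,(q/2+\hat q)\ge\frac\gamma8(\hat q+\hat q').$$

Let $X$ be the $n$-by-$2k$ matrix whose columns are the two samples. As $\|LX\|_{2,1}\le\sqrt k\,(\hat q+\hat q')$, we obtain

$$\Big|\sum_i\sum_{a=1}^k\big(|(LX)_{i,a}|-|(LX)_{i,k+a}|\big)\Big|>\frac{\gamma\sqrt k}8\,\|LX\|_{2,1}. \tag{7}$$

It therefore suffices to show that the probability that some balanced graph satisfies (7) is at most $\eta/2$.

Exchange columns $a$ and $k+a$ whenever $\sigma_a=-1$. This preserves the distribution of $X$ and the right side of (7), and it multiplies the $a$th term on the left by $\sigma_a$. Now fix $X$, and apply Lemma 2.1 to its rows. Apply (6), with $u^2=\ln(8n/\eta)$, to the projections of each $T_i$ onto the first $k$ and the last $k$ coordinates. These projections do not increase the width. By homogeneity, with probability at least $1-\eta/2$, for all $i$ and $w\ge0$,

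$$\Big|\sum_a\sigma_a\big(|(LX)_{i,a}|-|(LX)_{i,k+a}|\big)\Big|\le2C_1\big(2\sqrt{2\ln n}+u\big)\big(\|r_i(w)\|+\rho_i(w)\big).$$

For a balanced graph, Lemma 2.1(a) bounds the sum of these terms over $i$ by $4C_1(2\sqrt{2\ln n}+u)\|LX\|_{2,1}$. This excludes (7) once the constant in $\gamma$ is large enough. $\square$

The error in Theorem 4.1 scales with the residuals of the graph, which may be far smaller than the features themselves. This allows a purely multiplicative guarantee. Call $z$ *$\kappa$-regular* if its second moments are finite and

$$\big(\mathbb E\langle u,z\rangle^2\big)^{1/2}\le\kappa\,\mathbb E|\langle u,z\rangle|\quad\text{for all }u\in\mathbb R^n .$$

Every centered Gaussian is $\sqrt{\pi/2}$-regular, whatever its covariance. Every log-concave distribution is $C$-regular (Borell, 1974).

Let $\mathcal H$ be the set of undirected graphs with all degrees at least one. Take $\gamma$ from Theorem 4.1 with $\eta=1/20$, and let $\hat L$ solve the second-order cone program

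$$\min\{\hat\ell(L)+\gamma\,\hat q(L):\ L\in\mathcal H\}. \tag{8}$$

Both this minimum and the minimum of $\ell$ over $\mathcal H$ are attained, as each is the minimum of a seminorm over a polyhedron.

**Theorem 4.2.** *If $z$ is $\kappa$-regular and $k\ge C\kappa^2\epsilon^{-2}\ln n$, then with probability at least $9/10$,*

$$\ell(\hat L)\le(1+\epsilon)\min_{L\in\mathcal H}\ell(L).$$

*Proof.* Let $L^*$ attain the minimum. With probability at least $9/10$, the conclusion of Theorem 4.1 holds and, by Markov's inequality, $\hat q(L^*)\le20\,q(L^*)$. Regularity gives $q\le\kappa\ell$ for every graph. Hence

$$
\begin{aligned}
(1-\gamma\kappa)\,\ell(\hat L)&\le\hat\ell(\hat L)+\gamma\hat q(\hat L)\le\hat\ell(L^*)+\gamma\hat q(L^*)\\
&\le\ell(L^*)+\gamma q(L^*)+2\gamma\hat q(L^*)\le(1+41\gamma\kappa)\,\ell(L^*).
\end{aligned}
$$

The assumption on $k$ makes $\gamma\kappa\le\epsilon/43$, which gives the result. $\square$

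### 4.2. Hard graphs

We now return to the program of Daitch et al., with its squared residuals. The proof below uses only that their degree constraint does not depend on the data, so it applies equally to their $\alpha$-soft graphs. Theorem 5.2 will show that some vertices must be excluded.

**Theorem 4.3.** *Let $z$ be a centered Gaussian, let $0<\delta<1$, and fix any $L^*\in\mathcal H$. Suppose that $k\ge C\delta^{-1}\epsilon^{-2}\ln(n/\eta)$. With probability at least $1-\eta$, for every hard graph $\hat L$ of the $k$ features there is a set $U$ of at least $(1-\delta)n$ vertices such that, for a new feature $z$,*

$$\sum_{i\in U}\mathbb E(\hat Lz)_i^2\le(1+\epsilon)\,\mathbb E\|L^*z\|^2 .$$

*Proof.* Write the covariance of $z$ as $XX^T$, so that $\mathbb E(Lz)_i^2=\|(LX)_i\|^2$. The matrix of features is distributed as $\sqrt k\,X\Pi^T$ for a Gaussian projection $\Pi$. Let $\beta=\epsilon\sqrt\delta/20$ and $Q=\|L^*X\|_F$. With probability at least $1-\eta$, inequality (4) holds with $Y=0$, and $\Pi$ stretches none of the $n$ rows of $L^*X$ by more than $1+\beta$.

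Let $a_i=\|(\hat LX)_i\|$ and $b_i=\|\Pi(\hat LX)_i\|$, and let $\rho_i$ be the bills of $\hat L$. The optimality of $\hat L$ gives $\|b\|\le(1+\beta)Q$. By (4),

$$(1-\beta)a_i\le b_i+\beta\rho_i . \tag{9}$$

Summing (9) and using Lemma 2.1(a), we find

$$\sum_i\rho_i\le\sum_ia_i\le\frac{\sqrt n\,\|b\|}{1-2\beta}\le3\sqrt n\,Q .$$

Let $U=\{i:\rho_i\le3Q/(\delta\sqrt n)\}$. Then $|U|\ge(1-\delta)n$ and $\sum_{i\in U}\rho_i^2\le9Q^2/\delta$. By (9) and the triangle inequality,

$$\Big(\sum_{i\in U}a_i^2\Big)^{1/2}\le\frac{1+\beta+3\beta/\sqrt\delta}{1-\beta}\,Q\le\sqrt{1+\epsilon}\;Q .\qquad\square$$

### 4.3. Resistor networks

Let $L_0$ be the Laplacian of an unknown connected undirected graph, viewed as a network of resistors. In a *random experiment*, we inject currents $b$, drawn from the standard Gaussian distribution on vectors of sum zero, and observe the voltages $v=L_0^+b$. Feng (2021) proposed learning networks from logarithmically many such measurements by way of effective resistances. We show that any network consistent with the measurements predicts the currents in a new experiment.

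**Theorem 4.4.** *After $k\ge C\epsilon^{-2}\ln(n/\eta)$ random experiments, with probability at least $1-\eta$, every undirected graph that satisfies $Lv=b$ in all of them satisfies*

$$\mathbb E\|Lv-b\|_1\le\epsilon\,\mathbb E\|b\|_1$$

*in a new experiment.*

*Proof.* Let $X=L_0^+$, and let $Y$ be the orthogonal projection onto vectors of sum zero. An experiment has $v=Xg$ and $b=Yg$ for a standard Gaussian $g$. The $k$ vectors $g/\sqrt k$ form the rows of a random projection $\Pi$, and a consistent graph has $(LX-Y)\Pi^T=0$. Theorem 3.1, with accuracy $\epsilon/3$, gives

$$\|LX-Y\|_{2,1}\le\frac\epsilon3\big(\|LX-Y\|_{2,1}+2\|Y\|_{2,1}\big).$$

So $\|LX-Y\|_{2,1}\le\epsilon\|Y\|_{2,1}$. Finally, $\mathbb E\|Mg\|_1=\sqrt{2/\pi}\,\|M\|_{2,1}$ for every matrix $M$. $\square$

## 5. Lower bounds

The bounds in this section hold for all algorithms, regardless of running time. We first show that Theorem 4.2 uses the right number of features for small $\epsilon\ge n^{-0.99}$.

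**Theorem 5.1.** *Let $C/n\le\epsilon\le c$. Suppose that an algorithm, given $k$ samples from any centered Gaussian on $\mathbb R^n$, outputs with probability at least $1/2$ a graph in $\mathcal H$ whose risk is within $1+\epsilon$ of the minimum. Then $k\ge c\,\epsilon^{-2}\ln(\epsilon n)$.*

*Proof.* We hide a random regular graph in the covariance, and show that every good answer reveals many of its edges.

Let $K=\lfloor1/(8\epsilon)\rfloor\ge2$, let $b=\lfloor(n-2)/(2K)\rfloor\ge\epsilon n$, and let $m=2Kb$. Divide $m$ of the vertices into $K$ left blocks and $K$ right blocks of size $b$. Join each left block to each right block by an independent uniformly random perfect matching. Let $A$ be the adjacency matrix of this $K$-regular bipartite graph. Give these $m$ coordinates of $z$ the covariance $I+\frac3{4K}A$. Let the remaining coordinates, of which there are at least two, all equal one independent standard Gaussian.

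Consider the graph with weights $A/K$, together with a path of unit weights on the remaining vertices. Its residual has variance $1-\frac1{2K}$ at each of the first $m$ vertices, and vanishes elsewhere. As $\ell=\sqrt{2/\pi}\,q$, a successful output $L$ satisfies

$$q(L)\le\Big(1+\frac1{8K}\Big)\Big(1-\frac1{4K}\Big)m\le\Big(1-\frac1{8K}\Big)m. \tag{10}$$

For each of the first $m$ vertices $i$, let $p_{ij}=w_{ij}/d_i$ be the normalized weights in the output. Say that $i$ *lists* $j$ if $p_{ij}>1/(24K)$. At most $24Km$ pairs are listed. Let $t_i$ be the number of $A$-neighbors that $i$ lists. All variances are one and all covariances are nonnegative, so

$$\operatorname{Var}\Big(z_i-\sum_jp_{ij}z_j\Big)\ge1-\sum_{j:A_{ij}=1}\Big(\frac{3p_{ij}}{2K}-p_{ij}^2\Big)\ge1-\frac1{16K}-\frac{t_i}{K^2}.$$

Indeed, each summand is at most $1/K^2$, and is at most $1/(16K^2)$ if $j$ is not listed. The last expression lies in $[0,1]$, so it also bounds the standard deviation from below. Since $d_i\ge1$, inequality (10) forces $\sum_it_i\ge mK/16$. So at least $t=\lceil mK/32\rceil$ distinct edges of $A$ are listed.

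Any $s\le b$ given pairs all lie in a random matching of two blocks with probability at most $(b-s)!/b!\le(e/b)^s$. Thus, when $b$ is large enough, a fixed output succeeds for a random $A$ with probability at most

$$\binom{24Km}t\Big(\frac eb\Big)^t\le\Big(\frac{768e^2}b\Big)^t\le b^{-t/2}.$$

By Fano's inequality, the mutual information between $A$ and the samples is at least $\frac t4\ln b-\ln2$.

On the other hand, this information is at most $k$ times the average Kullback–Leibler divergence of $N(0,I+\frac3{4K}A)$ from $N(0,I)$. The eigenvalues $\mu$ of $\frac3{4K}A$ lie in $[-\frac34,\frac34]$, so this divergence is

$$\frac12\sum_\mu\big(\mu-\ln(1+\mu)\big)\le\sum_\mu\mu^2\le\frac mK .$$

Comparing the two bounds gives $k\ge cK^2\ln b$. $\square$

Next we consider two natural changes to the problem. One is to let each vertex choose its own nonnegative weights, as in the convex version of locally linear embedding (Roweis & Saul, 2000). The other is to square the residuals. Either change raises the number of features from logarithmic to at least linear.

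**Theorem 5.2.** *For every $R\ge1$ and all sufficiently large $n$, at least $cn/R$ samples are needed to come within a factor $R$ of the optimum, with probability at least $1/2$ for every centered Gaussian, in each of the following problems:*

*(a) minimize $\mathbb E\|Lz\|_1$ over directed graphs with all $d_i\ge1$;*

*(b) minimize $\mathbb E\|Lz\|^2$ over $\mathcal H$.*

*Proof.* Let $K=\lceil200R\rceil$ and $D=\lfloor(n-1)/(2K)\rfloor$. Draw a hidden vector $\theta\sim N(0,I_D/D)$. A feature is generated from a standard Gaussian $\xi\in\mathbb R^D$ as follows. One vertex, the *target*, has value $\langle\theta,\xi\rangle$. The other vertices are divided into $2D$ classes $(j,\pm)$, each of size at least $K$, and those in class $(j,\pm)$ have value $\pm2\sqrt D\,\xi_j$.

With probability $1-o(1)$ we have $\|\theta\|\le2$, and so $t=1-\|\theta\|_1/(2\sqrt D)$ lies in $[0,1]$. Put a path of unit weights on each class. These paths meet the degree constraints there and contribute no residual. Join the target to $K$ vertices of each class $(j,\pm)$, by edges of weight

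$$\frac{\max(\pm\theta_j,0)}{2\sqrt D\,K}+\frac t{2DK}.$$

These weights sum to one and make the residual at the target vanish. If the edges are directed away from the target, every residual vanishes, so the optimum in (a) is zero. The squares of the weights sum to at most $3/(DK)$, and the difference across each of these edges has variance at most $16D$. So the optimum in (b) is at most $48/K<1/(4R)$.

Now suppose that $k\le D/2$. In the output graph, the weighted average of the neighbors of the target is $\langle\hat\theta,\xi\rangle$, for some $\hat\theta$ determined by the output. The residual at the target thus has variance at least $\|\theta-\hat\theta\|^2$. Given the samples, the component of $\theta$ orthogonal to the observed vectors $\xi$ is still Gaussian, with variance $1/D$ in each of at least $D/2$ directions. Hence $\|\theta-\hat\theta\|^2\ge1/4$ with probability $1-o(1)$, and the output fails in either problem. Averaging over $\theta$ gives one Gaussian on which the algorithm fails with probability greater than $1/2$. $\square$

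It follows that (1) fails for Gaussian projections to $o(n)$ dimensions if we drop balance or use the Frobenius norm. Otherwise, minimizing over the sample would solve the problems in Theorem 5.2.

## 6. Conclusions and Future work

When fit is measured by the total length of the residuals, the family of all undirected graphs is no harder to preserve under projection than the family of single edges. It can also be learned from logarithmically many independent features of a regular distribution. The reason is that the prices of Lemma 2.1 cancel around every balanced graph. Requiring the weights to be symmetric therefore reduces the number of features needed exponentially.

Several questions remain. Can a projection satisfying (1) be found deterministically in polynomial time? Under what geometric conditions can $\log n$ be replaced by an intrinsic dimension of the data? Finally, our learning theorems assume that the label is distributed like the features. It would be valuable to know what weaker relation between labels and features gives a similar guarantee.
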